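# Steady-State Planning in Multichain MDPs: A Short Proof of Correctness

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state planning asks for a policy that maximizes average reward while keeping the long-run frequencies of given sets of states within given bounds. Atia, Beckus, Alkhouri and Velasquez showed that linear programs solve this problem over edge-preserving and class-preserving stationary policies in multichain Markov decision processes (MDPs). Their proof classifies the states of the induced chain, inverts its transient block and computes absorption probabilities. This paper gives a proof with none of these steps. One multiplication of the balance equation by the stationary matrix shows that a feasible point is the steady-state distribution of its policy. The classification of states is then read off from the support. A telescoping sum gives the converse.

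## 1 Introduction

An agent that runs indefinitely is often required to spend a prescribed fraction of its time in certain states. Such requirements are linear in the long-run state-action frequencies, so it is natural to plan by linear programming. In a multichain MDP, however, the stationary policy extracted from a solution may have frequencies different from those the program computed.

The main theorem of Atia, Beckus, Alkhouri and Velasquez (2021), henceforth ABAV, overcomes this for policies that preserve the terminal components of the MDP. It states that an explicit linear program is feasible exactly when such a policy meets the specifications, and that every optimal solution yields an optimal such policy. It has an edge-preserving form (their Theorems 1 and 2) and a class-preserving form (their Theorems 3 and 4).

**Summary of contributions.** We prove both forms from two lemmas of a few lines each. The simplification comes from reversing the order of the argument. ABAV first determine which states are transient, isolated or recurrent under the extracted policy, and then compute its steady-state distribution. We obtain the distribution first, knowing nothing about the chain outside the terminal components. Its support is the set of reachable recurrent states, so nothing is left to classify.

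The only results quoted are textbook properties of the stationary matrix, which ABAV also use, and the fact that a finitely generated cone is closed. The same lemmas give their sufficient condition for policies that are class-preserving up to unichain (their Theorem 5). The class-preserving program needs a small repair when a terminal component is a single state, because the printed theorem fails in that case (Section 5.2).

**Organization:** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 poses the problem and Section 5 states the theorems. The two lemmas are in Appendix A, and the theorems are derived from them in Appendix B.

## 2 Preliminaries and Notation

Distributions are row vectors, and $e_s$ is the unit row vector at $s$.

**Definition 1 (Labeled MDP).** A labeled MDP $\mathcal M$ has a finite state set $S$, finite nonempty action sets $A(s)$, transition probabilities $T(s'|s,a)$, expected one-step rewards $R(s,a)$ and an initial distribution $\beta$. It also has a finite set $\Phi$ of specifications $(L_i,[l_i,u_i])$ with $L_i\subseteq S$.

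A stationary policy $\pi$ induces the Markov chain $\mathcal M_\pi$ with initial distribution $\beta$ and matrix $T_\pi(s,s')=\sum_a\pi(a|s)T(s'|s,a)$. Define the row vectors
$$d_{sa}=e_s-T(\cdot\,|s,a).$$
For every stationary policy and every state,
$$\sum_a\pi(a|s)\,d_{sa}=e_s(I-T_\pi).\tag{1}$$

**Definition 2 (Terminal strongly connected component, TSCC).** The transition graph of $\mathcal M$ has an edge $(s,s')$ when $T(s'|s,a)>0$ for some $a$. That of $\mathcal M_\pi$ has this edge when $T_\pi(s,s')>0$. In either graph, a TSCC is a strongly connected component that has no outgoing edge and is reachable from the support of $\beta$. We write $C_1,\dots,C_m$ for the TSCCs of $\mathcal M$ and $C$ for their union. The union of the TSCCs of $\mathcal M_\pi$ is $r(\mathcal M_\pi)$.

A *recurrent class* of a finite stochastic matrix $P$ is a closed communicating class, whether or not it is reachable from $\beta$. We use three standard facts (Puterman, 1994, Appendix A).

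- **(F1)** The stationary matrix $P^\infty=\lim_{N}\frac1N\sum_{n=1}^N P^n$ exists and is stochastic, and $PP^\infty=P^\infty P=P^\infty P^\infty=P^\infty$.
- **(F2)** Rows of $P^\infty$ indexed by states of the same recurrent class are equal.
- **(F3)** For a distribution $v$, the support of $vP^\infty$ is the union of the recurrent classes reachable from the support of $v$. In particular, the support of a stationary distribution ($vP=v$) is a union of recurrent classes.

**Definition 3 (Steady-state distribution).** Let $\mu_\pi=\beta T_\pi^\infty$. The long-run expected frequency of the pair $(s,a)$ under $\pi$ is
$$\mathrm{Pr}^\infty_\pi(s,a)=\mu_\pi(s)\,\pi(a|s).$$
The expected average reward of $\pi$ is $\sum_{s,a}\mathrm{Pr}^\infty_\pi(s,a)R(s,a)$. The policy *meets* $\Phi$ if $l_i\le\sum_{s\in L_i}\mu_\pi(s)\le u_i$ for all $i$.

By (F3),
$$r(\mathcal M_\pi)=\operatorname{supp}\mu_\pi.\tag{2}$$

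For a vector $x=(x_{sa})$ on state-action pairs, we write $x_s=\sum_a x_{sa}$ and $\hat x=(x_s)_{s\in S}$.

## 3 Related Work

For unichain MDPs, the classical program (Manne, 1960) maximizes $\sum_{s,a}x_{sa}R(s,a)$ over distributions $x$ with
$$\sum_{s,a}x_{sa}\,d_{sa}=0.\tag{i}$$
The multichain program (Hordijk & Kallenberg, 1979, 1984; Kallenberg, 1983) ties $x$ to the initial distribution through variables $y\ge0$ with
$$\sum_{s,a}y_{sa}\,d_{sa}=\beta-\hat x.\tag{ii}$$

Realizing an arbitrary solution can require a non-stationary policy. Such policies are constructed by Krass and Vrieze (2002), Brázdil et al. (2014) and Omidi et al. (2026). For stationary policies, Velasquez (2019) treats those that induce an irreducible chain. Yu, Baek and Lee (2026) show that stationary policies realize the relative interior of the frequency polytope of a weakly communicating MDP. For the multichain theorems considered here, the only earlier proofs we know are in ABAV and its conference version (Atia et al., 2020).

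Both of our lemmas build on earlier ideas. Multiplying (ii) by the stationary matrix is a device of Hordijk and Kallenberg. It shows at once that $x$ is realized if $x$ and $y$ prescribe the same action probabilities wherever both are positive. Feasible points of the ABAV programs need not have this property. The point of Lemma 1 is that the two can disagree only inside terminal components, where the stationary matrix annihilates each $d_{sa}$ separately. Lee and Ryu (2026) use the related constancy of the gain on closed classes in their analysis of policy gradient methods.

The conclusion of Lemma 2 is classical; Hordijk and Kallenberg construct $y$ from the deviation matrix. We use instead the telescoping argument that Borkar, Gaitsgory and Shvartsman (2019, Lemma 2.1) apply to deterministic control systems.

## 4 Steady-State Policy Synthesis: Problem Formulation

### 4.1 Challenges and Limitations

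Given $x,y\ge0$, the extracted policy $\pi=\pi(x,y)$ is
$$\pi(a|s)=\begin{cases}x_{sa}/x_s& x_s>0,\\ y_{sa}/y_s& x_s=0<y_s,\\ \text{arbitrary}&\text{otherwise.}\end{cases}$$
We use only the following consequence, which holds however the arbitrary choices are made:
$$x_{sa}=x_s\pi(a|s)\ \text{ for all }s,\qquad y_{sa}=y_s\pi(a|s)\ \text{ whenever }x_s=0.\tag{3}$$

The difficulty is that (i) and (ii) do not imply $\mathrm{Pr}^\infty_\pi=x$.

**Example 1** (after ABAV, Example 1). Take two states, each with deterministic actions *stay* and *switch*, and let $\beta=e_1$. Set $x_{1,\text{stay}}=x_{2,\text{stay}}=y_{1,\text{switch}}=\frac12$ and all other variables to zero. Then (i) and (ii) hold, but $\pi(x,y)$ never leaves state 1.

### 4.2 Problem Setup

The following definitions are those of ABAV.

**Definition 4 (Policy classes).** A stationary policy $\pi$ is

- *edge-preserving* ($\pi\in\Pi_{EP}$) if $r(\mathcal M_\pi)=C$ and $\pi(a|s)>0$ for all $s\in C$, $a\in A(s)$;
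- *class-preserving* ($\pi\in\Pi_{CP}$) if the TSCCs of $\mathcal M_\pi$ are exactly $C_1,\dots,C_m$;
- *class-preserving up to unichain* ($\pi\in\Pi_{CPU}$) if $r(\mathcal M_\pi)\subseteq C$ and each $C_k$ contains exactly one TSCC of $\mathcal M_\pi$.

**Definition 5 (Steady-state policy synthesis).** A policy *solves* SSPS$(\Pi)$ if it belongs to $\Pi$, meets $\Phi$, and has the largest expected average reward among the policies in $\Pi$ that meet $\Phi$.

## 5 Linear Programming Based Solutions

Let $Q_0$ be the set of pairs $(x,y)$ with $0\le x\le1$ and $y\ge0$ that satisfy (i), (ii) and
$$x_s=0\quad\text{for all }s\notin C.\tag{iii}$$
Each program below maximizes $\sum_{s,a}x_{sa}R(s,a)$ subject to $(x,y)\in Q_0$ and
$$l_i\le\sum_{s\in L_i}x_s\le u_i\quad\text{for all }i.\tag{iv}$$
The programs differ in their further constraints, which are numbered as in ABAV.

### 5.1 SSPS$(\Pi_{EP})$: Edge-Preserving Policies

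The program $\mathrm{LP}_1$ adds
$$x_{sa}>0\quad\text{for all }s\in C,\ a\in A(s).\tag{v}$$

**Theorem 1** (ABAV, Theorems 1 and 2). *Let $\mathcal M$ be any labeled MDP.*

1. *If $(x,y)$ is feasible for $\mathrm{LP}_1$, then $\pi=\pi(x,y)$ belongs to $\Pi_{EP}$, satisfies $\mathrm{Pr}^\infty_\pi=x$ and meets $\Phi$.*
2. *If $\pi\in\Pi_{EP}$ meets $\Phi$, then $\mathrm{LP}_1$ has a feasible point with $x=\mathrm{Pr}^\infty_\pi$.*
3. *$\mathrm{LP}_1$ is feasible if and only if some policy in $\Pi_{EP}$ meets $\Phi$. The policy extracted from any optimal solution solves* SSPS$(\Pi_{EP})$.

### 5.2 SSPS$(\Pi_{CP})$: Class-Preserving Policies

Let $E$ be the set of edges $(s,s')$ with $s\ne s'$ in the transition graph of $\mathcal M$. Let $E_C$ consist of those with $s\in C$. Fix any root $\rho_k$ in each $C_k$, and define the capacities
$$c_{ss'}=\sum_a x_{sa}T(s'|s,a).$$
For a function $f$ on $E$, let $\mathrm{in}_f(s)$ and $\mathrm{out}_f(s)$ be its sums over the edges entering and leaving $s$.

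In place of (v), the program $\mathrm{LP}_2$ has flow variables $f,g\in[0,1]^E$ and the constraints below. Our $g_{ss'}$ is the variable $f^{\mathrm{rev}}_{s's}$ of ABAV.

| Forward flow | Reverse flow | Range |
|---|---|---|
| (vi) $f_{ss'}=c_{ss'}$ if $s$ is a root | (vii) $g_{ss'}=c_{ss'}$ if $s'$ is a root | $(s,s')\in E_C$ |
| (viii) $f_{ss'}\le c_{ss'}$ | (ix) $g_{ss'}\le c_{ss'}$ | $(s,s')\in E_C$ |
| (x) $\mathrm{in}_f(s)>\mathrm{out}_f(s)$ | (xi) $\mathrm{out}_g(s)>\mathrm{in}_g(s)$ | non-roots $s\in C$ |
| (xii) $\mathrm{in}_f(s)>0$ | (xiii) $\mathrm{out}_g(s)>0$ | $s\in C$ |

If some $C_k$ is a single state $s$, then (xiii) reads $0>0$. The printed program is then infeasible even when a suitable policy exists, as in a one-state MDP with no specifications. At such a state we replace (xii) and (xiii) by $x_s>0$. When there is no such state, the program is unchanged.

**Theorem 2** (ABAV, Theorems 3 and 4). *All three statements of Theorem 1 hold with $\mathrm{LP}_2$ and $\Pi_{CP}$ in place of $\mathrm{LP}_1$ and $\Pi_{EP}$.*

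### 5.3 SSPS$(\Pi_{CPU})$: Class-Preserving up to Unichain Policies

The program $\mathrm{LP}_3$ has no constraints beyond $Q_0$ and (iv). The next result is not needed for the main theorem, but it follows from the same lemmas.

**Theorem 3** (ABAV, Theorem 5). *Let $(x,y)$ be optimal for $\mathrm{LP}_3$. Suppose that each set $V_k=\{s\in C_k:x_s>0\}$ is nonempty and strongly connected by edges of positive capacity. Then $\pi(x,y)$ solves* SSPS$(\Pi_{CPU})$.

### 5.4 Additional Insights

**Comparison with the original proof.** Lemma 1 replaces Lemmas 3–6 of ABAV in the proofs of these theorems. Those lemmas classify the states, verify stationarity, match the mass of each class to its absorption probability through the fundamental matrix, and invoke uniqueness of stationary distributions. Lemma 2 replaces their Lemma 7. The original proof asserts, without a construction, that suitable values of $y$ on recurrent states and suitable flows exist. Both claims are proved here.

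**The hypothesis of Lemma 1.** We assume that each $C_k$ is a recurrent class, whereas Lemma 6 of ABAV assumes $\pi\in\Pi_{CPU}$. The latter does not suffice on its own. In Example 1 the only TSCC of $\mathcal M_\pi$ is $\{1\}$, so $\pi\in\Pi_{CPU}$, and yet $\mathrm{Pr}^\infty_\pi\ne x$.

**Unattained optima.** Since $\mathrm{LP}_1$ and $\mathrm{LP}_2$ contain strict inequalities, their suprema may not be attained. Following ABAV, require each strict inequality to hold with slack at least $\epsilon$. As $\epsilon\downarrow0$, the resulting polyhedra increase to the original feasible set. If that set is nonempty, their optimal values therefore increase to its supremum. By parts 1 and 2 of the theorems, the extracted policies lie in the class, meet $\Phi$, and have rewards tending to the supremum over all such policies.

## 6 Conclusion

The correctness of the edge- and class-preserving programs rests on one cancellation. Outside the terminal components, $y$ follows the extracted policy, so the stationary matrix annihilates its contribution to (ii). Inside them, the stationary matrix annihilates the contribution of every action. What remains of (ii) says that $x$ is the steady-state distribution.

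## Appendix A. Technical Lemmas

The first lemma passes from feasible points to policies.

**Lemma 1.** *Let $(x,y)\in Q_0$, $\pi=\pi(x,y)$ and $P=T_\pi$. Then $\hat x$ is a stationary distribution of $P$, and*
$$\mu_\pi-\hat x=\sum_{s:\,x_s>0}\ \sum_a y_{sa}\,d_{sa}P^\infty.\tag{4}$$
*If every $C_k$ is a recurrent class of $P$, then $\mathrm{Pr}^\infty_\pi=x$.*

### Proof of Lemma 1

The entries of each $d_{sa}$ sum to zero, so (ii) makes $\hat x$ a distribution. By (1) and (3), constraint (i) reads $\hat x(I-P)=0$. Hence $\hat xP^\infty=\hat x$.

Multiply (ii) on the right by $P^\infty$. By (1), (3) and (F1), a state with $x_s=0$ contributes $y_se_s(I-P)P^\infty=0$. This gives (4).

If $x_s>0$, then $s$ lies in some $C_k$ by (iii), so $d_{sa}$ is a difference of two distributions on $C_k$. When $C_k$ is a recurrent class, (F2) gives $d_{sa}P^\infty=0$. Thus $\mu_\pi=\hat x$, and $\mathrm{Pr}^\infty_\pi=x$ by (3). ∎

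The second lemma passes from policies to feasible points.

**Lemma 2.** *Let $\pi$ be stationary with $r(\mathcal M_\pi)\subseteq C$, and let $x=\mathrm{Pr}^\infty_\pi$. Then $(x,y)\in Q_0$ for some $y$.*

### Proof of Lemma 2

Let $P=T_\pi$, so that $\hat x=\beta P^\infty$. Constraint (i) follows from (1) and (F1), and (iii) follows from (2).

Let $K=\{\sum_{s,a}y_{sa}d_{sa}:y\ge0\}$. This convex cone is finitely generated, hence closed (Rockafellar, 1970, Theorem 19.1). By (1), it contains $v(I-P)$ for every $v\ge0$. In particular, it contains
$$\beta-\beta P^n=(\beta+\beta P+\dots+\beta P^{n-1})(I-P).$$
Averaging over $n=1,\dots,N$ and letting $N\to\infty$ gives $\beta-\hat x\in K$, which is (ii). ∎

## Appendix B. Proof of Main Theorems

Throughout, $P=T_\pi$. Whenever $x=\mathrm{Pr}^\infty_\pi$, constraint (iv) says exactly that $\pi$ meets $\Phi$, and the objective equals the expected average reward of $\pi$. Part 3 of Theorems 1 and 2 is therefore immediate from parts 1 and 2, and (iv) needs no further mention.

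### Proof of Theorem 1

*Part 1.* By (v), $\pi$ plays every action at every state of $C$, so each $C_k$ is a recurrent class of $P$. Lemma 1 gives $\mathrm{Pr}^\infty_\pi=x$. By (2), (iii) and (v), $r(\mathcal M_\pi)=\operatorname{supp}\hat x=C$. Hence $\pi\in\Pi_{EP}$.

*Part 2.* Let $x=\mathrm{Pr}^\infty_\pi$ and take $y$ from Lemma 2. For $s\in C$, both factors of $x_{sa}=\mu_\pi(s)\pi(a|s)$ are positive, by (2) and the definition of $\Pi_{EP}$. This is (v). ∎

### Proof of Theorem 2

In both parts $x_{sa}=x_s\pi(a|s)$, so $c_{ss'}=x_sP(s,s')$. The capacities sum to at most 1.

*Part 1.* For $s\in C$, constraints (ix) and (xiii) give $x_s\ge\mathrm{out}_g(s)>0$. At a single-state component, $x_s>0$ is imposed directly. The stationary distribution $\hat x$ of Lemma 1 thus has support $C$. Since each $C_k$ is closed, (F3) shows that it is a union of recurrent classes of $P$.

Suppose one of these classes, $D\subseteq C_k$, omits $\rho_k$. Sum (xi) over $D$. Edges inside $D$ cancel, so some edge $(s,s')$ leaving $D$ has $0<g_{ss'}\le x_sP(s,s')$. This is impossible because $D$ is closed.

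Each $C_k$ is therefore a single recurrent class. Lemma 1 gives $\mathrm{Pr}^\infty_\pi=x$, and (2) gives $r(\mathcal M_\pi)=C$. Hence $\pi\in\Pi_{CP}$.

*Part 2.* Let $x=\mathrm{Pr}^\infty_\pi$ and take $y$ from Lemma 2. By (2), $x_s>0$ on $C$, so each $C_k$ is strongly connected by edges of positive capacity. For $s\in C_k$, let $\ell(s)$ be the distance from $\rho_k$ to $s$ along such edges, and let $\ell'(s)$ be the distance from $s$ to $\rho_k$. Choose $\theta\in(0,1)$ smaller than every positive capacity. On $E_C$ set
$$f_{ss'}=\theta^{\ell(s)}c_{ss'},\qquad g_{ss'}=\theta^{\ell'(s')}c_{ss'},$$
and set both flows to zero elsewhere.

Constraints (vi)–(ix) hold by construction. If $|C_k|\ge2$, every state of $C_k$ has an incoming and an outgoing edge of positive capacity in $E_C$, which gives (xii) and (xiii). For a non-root $s$, let $u$ precede $s$ on a shortest path from the root. Then
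$$\mathrm{in}_f(s)\ge\theta^{\ell(s)-1}c_{us}>\theta^{\ell(s)}\ge\mathrm{out}_f(s).$$
This is (x). The same inequality with the edges reversed gives (xi). ∎

### Proof of Theorem 3

By Lemma 1 and (F3), each $V_k$ is a union of recurrent classes of $P$. Being strongly connected, it is a single class.

Fix $u\in V_k$ and let $h$ be column $u$ of $P^\infty$. By (F2) and (F3), $h$ equals $h(u)$ on $V_k$ and vanishes on every other recurrent class. It also vanishes on each closed set $C_j$ with $j\ne k$. Since $h=P^\infty h$, every value of $h$ is an average of its values at recurrent states. So $h$ attains its maximum throughout $V_k$.

It follows that $d_{sa}h\ge0$ for $s\in V_k$, and that $d_{sa}h=0$ for $s\in V_j$ with $j\ne k$. Coordinate $u$ of (4) now gives $\mu_\pi(u)\ge x_u$. This holds on the whole support of $\hat x$, and both vectors are distributions. Hence $\mu_\pi=\hat x$ and $\mathrm{Pr}^\infty_\pi=x$.

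By (2), the TSCCs of $\mathcal M_\pi$ are $V_1,\dots,V_m$, so $\pi\in\Pi_{CPU}$. By Lemma 2, every policy in $\Pi_{CPU}$ that meets $\Phi$ gives a feasible point of $\mathrm{LP}_3$ whose value is its reward. Therefore $\pi$ is optimal. ∎
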